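\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{enumerate}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\newtheorem{proposition}{Proposition}
\newcommand{\pl}{\underline{p}}
\newcommand{\ph}{\overline{p}}

\begin{document}
\title{\Large One Search Suffices: A Short Proof of the Learning-while-Doing Bound for Single-Product Revenue Management}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A seller has a fixed stock, a finite season, and Poisson demand whose rate is an unknown function of the price. Wang, Deng and Ye showed that, in a market of size $n$, she can keep her relative loss within $O((\log n)^{4.5}/\sqrt n)$, uniformly over a non-parametric class of demand functions.

We give an elementary, self-contained proof of this guarantee in about two pages, using a simpler policy. The stock is sold in lots, and each lot receives the same share of the season as of the stock. The inventory constraint then holds automatically, and it remains to maximize one function of the price, which a known three-point search can do. The proof never asks whether the inventory constraint binds, and it uses no derivatives or dual variables. It gives the bound $O(\log n/\sqrt n)$ and needs neither smoothness nor strict concavity.
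\end{abstract}

\section{Introduction}\label{sec:intro}

A seller who does not know her demand curve must learn it from her own sales. When her stock is limited, a badly chosen trial price wastes both time and units. The main theorem of Wang, Deng and Ye \cite{wdy} says that this learning is nevertheless cheap. If stock and demand are scaled by $n$, there is a policy whose regret, the fraction of the full-information deterministic revenue that it loses, is $O((\log n)^{4.5}/\sqrt n)$. They also show that the power of $n$ cannot be improved.

Their proof is long because it follows two prices. The optimal price is the larger of the price $p^u$ that maximizes the revenue rate and the price $p^c$ that just clears the stock. An error costs a quadratic amount near $p^u$ and a linear amount near $p^c$. Their Algorithm DPA therefore has two learning schedules and a test for switching between them. The analysis conditions on the switching time, splits the revenue into four parts, and controls the use of inventory in each.

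In this paper, we remove the inventory constraint before any learning takes place. A trial price that runs for one percent of the season may sell at most one percent of the stock. The revenue of such a trial estimates a single function $f$, whose maximum is the benchmark whether or not the stock is scarce. This function may have a kink and need not be concave, but it satisfies the one inequality that a three-point search requires.

The results are as follows.
\begin{enumerate}
\item We prove the guarantee of \cite[Theorem 1]{wdy} from two short facts about $f$, a Chernoff bound, and three claims about a single loop. No result from the pricing or bandit literature is assumed.

\item The same proof gives more. The factor $(\log n)^{4.5}$ becomes $\log n$, the conditions on the second derivative are dropped, and the optimal price may be an endpoint of the price range. The policy uses none of the constants that define the demand class.

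\item The statement in \cite{wdy} names DPA as the policy attaining the bound, whereas we use a different policy. Some change is necessary: Section \ref{sec:example} shows that DPA, with the parameters specified in the arXiv version of \cite{wdy}, has regret at least of order $(\log n)^5/\sqrt n$ on a linear demand function. That example plays no part in our proof, and we make no claim about other tunings of DPA.
\end{enumerate}

\section{Literature Review}\label{sec:lit}

The model and its deterministic relaxation are due to Gallego and van Ryzin \cite{gvr}. Besbes and Zeevi \cite{bz} studied it with unknown demand and obtained non-parametric regret $n^{-1/4}$, up to logarithms. The exponent $1/2$ was reached in \cite{wdy}.

Several other routes to this exponent are known. Lei, Jasin and Sinha \cite{ljs} develop a family of bisection policies built around the two prices $p^u$ and $p^c$. Under their regularity conditions, one of these has regret $O(n^{-1/2})$, so our rate is not the best known; our aim is a shorter argument. Chen and Gallego \cite{cg} allow several customer types. They maintain intervals for the prices and for a dual variable, and their last phase branches on whether the dual interval contains zero. Miao and Wang \cite{mw} treat networks of products by primal-dual gradient steps, with additional prices that balance the use of resources. The last two papers assume a smooth and strongly concave revenue function.

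Two papers are closest to our method. Babaioff, Dughmi, Kleinberg and Slivkins \cite{bdks} score a price by multiplying it by the smaller of supply and expected demand. Up to scaling, this is our function $f$. They use it in an index policy on a fixed grid, and obtain a square-root bound, with a distribution-dependent constant, when supply is sufficiently scarce. Agarwal, Foster, Hsu, Kakade and Rakhlin \cite[Section 4]{afhkr} give the three-point search, for a convex Lipschitz function with unbiased observations and no resource constraint. Our loop is a trimmed version of theirs, and the three claims in Section \ref{sec:proof} follow the plan of their analysis. Trisection has also been used for pricing with replenishment by Chen, Wang and Zhou \cite{cwz}, and a cap on sales at a given price is the familiar booking limit \cite{tvr}.

What we add is the link between these ideas. Selling in lots makes the estimate of $f$ equal to the money actually collected per unit offered, and concavity in the demand rate leaves $f$ with enough shape for the search.

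\section{Problem Formulation}\label{sec:model}

\subsection{Model and Assumptions}
Fix $x,T>0$ and prices $0\le\pl<\ph$. In the problem of size $n$, the seller has a stock of $nx$ to sell during $[0,T]$. At each time she posts either a price $p\in[\pl,\ph]$, under which sales form a Poisson process of rate $n\lambda(p)$, or the cut-off price $p_\infty$, under which nothing is sold. Leftover stock is worthless. She knows $n,x,T,\pl,\ph$, but not the function $\lambda:[\pl,\ph]\to[0,\infty)$.

\medskip
{\noindent\bf Assumption 1.} For a constant $K\ge1$:
\begin{enumerate}
\item Two-sided Lipschitz bound: $(q-p)/K\le\lambda(p)-\lambda(q)\le K(q-p)$ whenever $p<q$.
\item Concavity: $r(y)=y\,\lambda^{-1}(y)$ is concave on the range of $\lambda$.
\end{enumerate}
Let $\Gamma_K$ be the set of such functions. The class $\Gamma(M,K,m_L,m_U)$ of \cite{wdy} consists of those members of $\Gamma_K$ for which, in addition, $\lambda\le M$, the function $p\lambda(p)$ is $K$-Lipschitz, and $-m_L\le r''\le-m_U<0$.

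\subsection{Minimax Regret Objective}
As in \cite{bz,wdy}, a policy $\pi$ is \emph{admissible} if it is a non-anticipating process with values in $[\pl,\ph]\cup\{p_\infty\}$ that almost surely sells at most $nx$ units. Let $J_n^\pi$ be its expected revenue. The benchmark is
\begin{equation}\label{eq:fluid}
J_n^D=\sup\left\{n\int_0^T r(\lambda(p(t)))\,dt\;:\;\int_0^T\lambda(p(t))\,dt\le x\right\},
\end{equation}
where $p(\cdot)$ ranges over deterministic price paths and both integrands vanish at $p_\infty$. The regret is
\[
R_n^\pi(x,T;\lambda)=1-J_n^\pi/J_n^D,
\]
and we seek one policy that makes it small for every $\lambda$ in the class.

\section{Main Results: Pricing in Lots}\label{sec:main}

\subsection{Preliminary Ideas}
Write $m=nx$ for the stock, and define
\[
\mu(p)=\frac{T\lambda(p)}{x},\qquad f(p)=p\min\{\mu(p),1\}.
\]
Thus $\mu(p)$ is the ratio of demand to supply at price $p$, and $f(p)$ is the deterministic revenue per unit of stock. Let $p^*$ maximize the continuous function $f$, and put $f^*=f(p^*)$ and $\Delta(p)=f^*-f(p)$.

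\begin{lemma}\label{lem:bench}
$J_n^D=mf^*$.
\end{lemma}

\begin{proof}
Suppose that a feasible path in (\ref{eq:fluid}) spends time $\tau>0$ away from $p_\infty$. The average of $\lambda(p(t))$ over that time equals $\lambda(p)$ for some price $p$. By Jensen's inequality, the path earns at most
\[
n\tau\, r(\lambda(p))=p\cdot n\tau\lambda(p)\le p\min\{nT\lambda(p),\,nx\}=mf(p).
\]
Posting $p^*$ until time or stock runs out earns $mf^*$.
\end{proof}

The next lemma says that moving part of the way to $p^*$ recovers a comparable part of the loss.

\begin{lemma}\label{lem:shape}
If $q=(1-s)p+sp^*$ with $0\le s\le1$, then $f(q)-f(p)\ge s\Delta(p)/K^2\ge0$.
\end{lemma}

\begin{proof}
By the two-sided Lipschitz bound, $\lambda(q)=(1-t)\lambda(p)+t\lambda(p^*)$ for some $t\in[s/K^2,1]$. Concavity of $r$ gives
\[
q\mu(q)\ge(1-t)\,p\mu(p)+t\,p^*\mu(p^*)\ge(1-t)f(p)+tf^*=f(p)+t\Delta(p).
\]
Also $q\ge(1-s)f(p)+sf^*=f(p)+s\Delta(p)$. Since $f(q)=\min\{q\mu(q),q\}$, the lemma follows.
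\end{proof}

To \emph{offer a lot of size $k$ at price $p$} means to reserve the next $kT/m$ units of time, post $p$ until $k$ units are sold or the reserved time ends, and post $p_\infty$ for whatever remains of it. Given the past, the lot sells $\min\{Y,k\}$ units, where $Y$ is Poisson with mean $n\lambda(p)\cdot kT/m=k\mu(p)$. Its revenue is therefore exactly $k\hat f(p)$, where
\begin{equation}\label{eq:fhat}
\hat f(p)=p\min\{Y/k,1\}.
\end{equation}
The seller observes $\hat f(p)$ and uses it as her estimate of $f(p)$.

\subsection{Dynamic Pricing Algorithm}

\begin{theorem}\label{th:main}
The policy $\pi$ of Algorithm LPA below is admissible, and for all $n\ge2$,
\[
\sup_{\lambda\in\Gamma_K}R_n^\pi(x,T;\lambda)\le\frac{C\log n}{\sqrt n},
\]
where $C$ depends only on $K$, $x$, $T$ and $\ph-\pl$.
\end{theorem}

Since $\Gamma(M,K,m_L,m_U)\subseteq\Gamma_K$ and $\log n\le4(\log n)^{4.5}$ for $n\ge2$, we recover the guarantees of Theorem 1 and Corollary 1 of \cite{wdy}.\footnote{In \cite{wdy} the width $\ph-\pl$ is normalized to $1$, so it is not listed among the quantities on which $C$ depends. The bound is stated there for $n\ge1$, but its right side vanishes at $n=1$, so that value has to be excluded.}

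\begin{corollary}
Let $\Gamma$ be $\Gamma(M,K,m_L,m_U)$ or any parametric family contained in it. There are an admissible policy $\pi$ and a constant $C$ such that $\sup_{\lambda\in\Gamma}R_n^\pi(x,T;\lambda)\le C(\log n)^{4.5}/\sqrt n$ for all $n\ge2$.
\end{corollary}

The algorithm uses the tolerance $\epsilon_k=3\ph\sqrt{(\log m)/k}$ for lots of size $k$.

\noindent\hrulefill

\medskip
{\noindent\bf Algorithm LPA (Lot Pricing Algorithm):}

\medskip
{\noindent\bf Step 1. Initialization.} Set $[l,u]=[\pl,\ph]$, $k=1$ and $B=\lfloor m/3\rfloor$.

\medskip
{\noindent\bf Step 2. Search.} While $B>0$, perform the following \emph{round}.
\begin{enumerate}[(a)]
\item Replace $k$ by $\min\{k,B\}$, and then $B$ by $B-k$.
\item Let $a<b<c$ divide $[l,u]$ into four equal parts. Offer one lot of size $k$ at each of these prices, and record $\hat f(a),\hat f(b),\hat f(c)$.
\item If $\hat f(b)-\hat f(a)>3\epsilon_k$, \emph{cut at $a$}: set $l=a$ and $k=1$.\\
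Otherwise, if $\hat f(b)-\hat f(c)>3\epsilon_k$, \emph{cut at $c$}: set $u=c$ and $k=1$.\\
Otherwise, double $k$.
\end{enumerate}
When the loop ends, post $p_\infty$ until time $T$.

\noindent\hrulefill

\medskip
The sizes of all lots add up to $3\lfloor m/3\rfloor$, which lies between $m-3$ and $m$. The lots therefore fit into both the stock and the season on every sample path, so the policy is admissible.

The idea is that either outcome of a round is useful. A cut shrinks the interval, and only $O(\log n)$ cuts can occur. The absence of a cut shows that all three prices are nearly optimal, so the seller can afford larger lots.

\section{Proof of Theorem \ref{th:main}}\label{sec:proof}

If $m<3$, then $R_n^\pi\le1\le\sqrt{3/(nx)}$ and we are done. Assume $m\ge3$.

Let $A$ be the event that every lot satisfies $|\hat f(p)-f(p)|\le\epsilon_k$, where $p$ and $k$ are its price and size. By (\ref{eq:fhat}) and the Chernoff bound (Lemma \ref{lem:poisson} in the Appendix, with $\delta=\epsilon_k/\ph$), a lot violates this with probability at most $2m^{-9/4}$, given the past. There are at most $m$ lots, so
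\begin{equation}\label{eq:good}
P(A^c)\le2/m.
\end{equation}
The three claims below are deterministic statements that hold on $A$. On this event, a round with lot size $k$ satisfies
\begin{align}
f(b)-f(p)&>\epsilon_k &&\text{if it cuts at }p\in\{a,c\},\label{eq:cut}\\
f(b)-f(p)&\le5\epsilon_k &&\text{for both }p\in\{a,c\},\text{ if it does not cut.}\label{eq:nocut}
\end{align}
Call a maximal run of rounds with the same interval $[l,u]$ a \emph{phase}.

\begin{claim}\label{cl:contain}
The interval $[l,u]$ always contains $p^*$.
\end{claim}

\begin{proof}
If a cut at $p$ discarded $p^*$, then $p$ would lie between $b$ and $p^*$. Lemma \ref{lem:shape} would give $f(p)\ge f(b)$, contrary to (\ref{eq:cut}).
\end{proof}

\begin{claim}\label{cl:lot}
Every lot of size $k$ earns at least $k(f^*-30K^2\epsilon_k)$.
\end{claim}

\begin{proof}
In the first round of a phase, $k=1$ and $\epsilon_1\ge\ph\ge f^*$, so there is nothing to prove. Any other round follows a round with the same three prices, a lot size $k'\ge k/2$, and no cut. Suppose $p^*\ge b$; otherwise exchange the roles of $a$ and $c$. By Claim \ref{cl:contain}, $b=(1-s)a+sp^*$ with $1/3\le s\le1$. Lemma \ref{lem:shape} and (\ref{eq:nocut}) give
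\[
0\le\frac{\Delta(a)}{3K^2}\le f(b)-f(a)\le5\epsilon_{k'}.
\]
Hence $\Delta(b)\le\Delta(a)\le15K^2\epsilon_{k'}$, and by (\ref{eq:nocut}) again, $\Delta(c)\le\Delta(b)+5\epsilon_{k'}\le20K^2\epsilon_{k'}$. Since $\epsilon_{k'}\le\sqrt2\,\epsilon_k$, each lot of the current round has
\[
\hat f(p)\ge f^*-20\sqrt2\,K^2\epsilon_k-\epsilon_k\ge f^*-30K^2\epsilon_k.\qedhere
\]
\end{proof}

\begin{claim}\label{cl:phases}
There are at most $H=2+\log_{4/3}\big((1+K\theta)\sqrt m\big)$ phases, where $\theta=T(\ph-\pl)/x$.
\end{claim}

\begin{proof}
The interval of phase $j$ has length $(3/4)^{j-1}(\ph-\pl)$. For $p,q$ in it,
\[
|f(p)-f(q)|\le|p-q|+\ph\,|\mu(p)-\mu(q)|\le(3/4)^{j-1}\,\ph\,(1+K\theta).
\]
By (\ref{eq:cut}), a cut requires a difference larger than $\epsilon_k\ge\ph/\sqrt m$. So phase $j$ can end in a cut only if $(4/3)^{j-1}\le(1+K\theta)\sqrt m$, that is, only if $j+1\le H$.
\end{proof}

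It remains to add up the revenue. Let $S_j$ be the sum of $k$ over the rounds of phase $j$, so that $\sum_jS_j\le m/3$. Apart from the last round of the phase, these values of $k$ are distinct powers of two, each at most $S_j$. A geometric sum, the Cauchy--Schwarz inequality and Claim \ref{cl:phases} give
\[
\sum_{\text{rounds}}\sqrt k\le\Big(1+\frac1{1-2^{-1/2}}\Big)\sum_j\sqrt{S_j}\le5\sqrt{Hm/3}\le3\sqrt{Hm}.
\]
By Claim \ref{cl:lot}, the revenue on $A$ is at least
\[
\sum_{\text{rounds}}3k\,(f^*-30K^2\epsilon_k)\ge(m-3)f^*-810K^2\,\ph\sqrt{Hm\log m}.
\]
Off $A$ the revenue is nonnegative. Lemma \ref{lem:bench} and (\ref{eq:good}) now yield
\begin{equation}\label{eq:final}
R_n^\pi(x,T;\lambda)\le\frac5m+810K^2\,\frac{\ph}{f^*}\sqrt{\frac{H\log m}{m}}.
\end{equation}
Finally, the midpoint $p_0$ of $[\pl,\ph]$ satisfies $p_0\ge\ph/2$ and $\lambda(p_0)\ge(\ph-\pl)/(2K)$. Therefore
\[
f^*\ge f(p_0)\ge\frac{\ph}{2}\min\Big\{\frac{\theta}{2K},1\Big\}
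\]
for every $\lambda\in\Gamma_K$. Since $m=nx$, and both $H$ and $\log m$ are $O(\log n)$ with constants depending only on $K$, $x$ and $\theta$, inequality (\ref{eq:final}) proves Theorem \ref{th:main}.\hfill$\Box$

\section{Lower Bound Example for Algorithm DPA}\label{sec:example}

This section justifies the remark in Section \ref{sec:intro} that the policy of \cite{wdy} could not be kept unchanged. We refer to the arXiv version, and need only the first two iterations of DPA. Let $T=\ph-\pl=1$ and $L=\log n$, with $n$ large. Rounding the grid sizes does not affect what follows.

The first iteration divides a time $\tau_1=n^{-1/2}L^{3.5}$ equally among $\kappa_1=n^{1/10}L$ evenly spaced prices in $[\pl,\ph]$. It finds the price $\hat p^u$ with the largest observed revenue rate, and the price $\hat p^c$ whose observed demand rate is nearest to $nx$. If $\hat p^c\le\hat p^u$, the second iteration takes an interval of length $w=L/\kappa_1=n^{-1/10}$ around $\hat p^u$, truncated to $[\pl,\ph]$. It divides a time $\tau_2=n^{-3/10}L^5$ equally among $\kappa_2=n^{3/50}L$ evenly spaced prices in that interval.

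\begin{proposition}
Let $\lambda(p)=1-p/2$ on $[1/2,3/2]$, which belongs to $\Gamma(1,2,4,4)$, and let $x=2$ and $T=1$. With the parameters above, the regret of DPA is at least $(1/12-o(1))(\log n)^5/\sqrt n$.
\end{proposition}

\begin{proof}
Here $J_n^D=n/2$ and $1-2p\lambda(p)=(p-1)^2$. The regret is therefore $E\int_0^1(p(t)-1)^2dt$, where the integrand is read as $1$ at $p_\infty$. The demand rate is at most $3n/4$, so the stock of $2n$ runs out with probability $o(1)$, and we may ignore that event.

In the first iteration, each observed demand rate, divided by $n$, has mean $\lambda(p)$ and variance at most $\kappa_1/(n\tau_1)$. Since $\kappa_1^2/(n\tau_1)\to0$, Chebyshev's inequality and a union bound show that the largest error tends to zero in probability. Thus $\hat p^u\to1$ and $\hat p^c\to1/2$ in probability.

With probability $1-o(1)$, the second iteration therefore runs in full on an untruncated interval. The average of $(p-1)^2$ over its grid is at least the variance of the grid, which is $(1-\kappa_2^{-2})w^2/12$. So the regret is at least $(1/12-o(1))\,\tau_2w^2$, and $\tau_2w^2=L^5/\sqrt n$.
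\end{proof}

The discrepancy concerns only the power of the logarithm. By Theorem \ref{th:main}, the bound announced in \cite{wdy} is attainable on their whole class.

\section{Conclusion and Future Work}

Once each trial price is given a proportional share of the stock, pricing with limited inventory becomes an unconstrained search over one variable. The search needs only Lemma \ref{lem:shape} and a Lipschitz bound, and these hold equally at a smooth peak, at a kink and at an endpoint. In particular, demand curves in $\Gamma_K$ with kinks, an extension discussed at the end of \cite{wdy}, need no separate treatment.

We leave two questions. The first is whether an equally short argument removes the remaining factor $\log n$ on all of $\Gamma_K$. The second is whether selling in lots also simplifies the network problem of \cite{mw}.

\section{Appendix}

\subsection{A Tail Bound for Capped Poisson Variables}

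The following is the standard Chernoff bound. The cap makes it uniform in the mean.

\begin{lemma}\label{lem:poisson}
Let $Y$ be Poisson with mean $k\mu$, where $k>0$ and $\mu\ge0$. For every $\delta>0$,
\[
P\big(|\min\{Y/k,1\}-\min\{\mu,1\}|>\delta\big)\le2e^{-k\delta^2/4}.
\]
\end{lemma}

\begin{proof}
The event is empty unless $\delta<1$. For $\mu\ge1$ it is the event $\{Y<k(1-\delta)\}$, whose probability decreases in $\mu$, so we may assume $\mu\le1$. The event implies $|Y-k\mu|>k\delta$. For $|s|\le1$,
\[
E\,e^{s(Y-k\mu)}=e^{k\mu(e^s-1-s)}\le e^{ks^2}.
\]
Markov's inequality with $s=\pm\delta/2$ bounds each of the two tails by $e^{k\delta^2/4-k\delta^2/2}=e^{-k\delta^2/4}$.
\end{proof}

\end{document}
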